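\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newtheorem{sentence}{Sentence}
\newcommand{\Id}{{\mathbf I}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\adj}{\operatorname{adj}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\begin{document}
\title{Lower bounds for pivot-free block inversion and generalized Bruhat decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Lower bounds for pivot-free block algorithms}
\institute{}
\maketitle

\begin{abstract}
We study deterministic algorithms that act on a $2\times2$ block matrix only
through operations on whole blocks, with no constant blocks other than scalar
ones. Over an algebraically closed field, inversion by ring operations,
transpositions and inversions of blocks of order $m$ takes $\Theta(m)$ attempted
block inversions. One such algorithm can serve all orders if and only if the
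field is formally real. Malaschonok's algorithm escapes this obstacle by
computing four $LEU$-decompositions of blocks. For algorithms that serve all
orders over an algebraically closed field and transpose only permutation
factors, we show that exactly four such calls are needed for the decomposition
and exactly two for the inverse, even if all other steps are free.
\end{abstract}

\section{Introduction}

Let $A$ be a nonsingular matrix with four blocks $A_{ik}$ of order $m$. If
$A_{11}$ is nonsingular, then so is the Schur complement
$S=A_{22}-A_{21}A_{11}^{-1}A_{12}$, and
$$
A^{-1}=\begin{pmatrix}\Id&-A_{11}^{-1}A_{12}\\0&\Id\end{pmatrix}
\begin{pmatrix}A_{11}^{-1}&0\\0&S^{-1}\end{pmatrix}
\begin{pmatrix}\Id&0\\-A_{21}A_{11}^{-1}&\Id\end{pmatrix}. \eqno(1)
$$
Strassen \cite{St} applied (1) recursively to reduce inversion to
multiplication. But all four blocks of a nonsingular matrix may be singular.
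Bunch and Hopcroft \cite{BH} treated this case by pivoting, which breaks the
blocks apart.

Watt \cite{W1,W2} kept the blocks whole by applying (1) to $A^TA$. This works
over a formally real field, that is, a field in which $-1$ is not a sum of
squares. Over the complex numbers he uses conjugation. Over a general field $F$
he passes to $F(t)$ and uses Mulmuley's matrix $\diag(1,t,t^2,\dots)$ \cite{Mu}.

Malaschonok \cite{Ma} gave a pivot-free recursion that stays inside an arbitrary
field. It solves a harder problem, the decomposition $LAU=E$, from which the
generalized Bruhat decomposition and the inverse are read off. One step makes
four recursive calls, on blocks that may be singular. Dumas, Pernet and Sultan
\cite{DPS} identified $E$ as the rank profile matrix and computed it in
rank-sensitive time with pivoting. Parallel algorithms are studied in \cite{ET}.
We know of no lower bound on the number or the kind of calls that a block
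recursion must make.

The closest algebraic result is the Nullstellensatz of Helton, Klep and
Vol\v ci\v c \cite{HKV}. In characteristic zero it can be used to exclude a
noncommutative polynomial in the blocks that is singular, for all $m$, exactly
when $A$ is. We need a local obstruction that appears already for $m=2$, in every
characteristic, and we prove one in Section 2. Combining examples by direct sums
is a device also used in \cite{HKV}.

Here we ask whether the calls on singular blocks can be avoided, and how few of
them suffice. The algorithms considered are deterministic. They may add,
multiply, scale and try to invert blocks, and test them for zero. They have no
access to entries, to constant blocks other than scalar ones, or to field
automorphisms.

Section 3 treats algorithms that may also transpose blocks but make no $LEU$
calls. Over an algebraically closed field, some input forces
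$\lfloor(m-5)/4\rfloor$ failed inversions, while $3m+3$ attempts always suffice.
Thus every repair of (1) by these means costs $\Omega(m^3)$, even if an attempt
is charged only for the $m^2$ entries of its argument. We also show that Watt's
hypothesis is necessary: over a field that is not formally real, the number of
steps must grow with $m$.

Section 4 treats algorithms that make $LEU$ calls, transpose only the permutation
factors, and serve all orders over an algebraically closed field. The four calls
of \cite{Ma} are optimal for the decomposition. For the inverse they can be
reduced to two calls and one ordinary inversion. One call is not enough, whatever
fixed number of ordinary inversions is added.

\section{Preliminaries}

Let $F$ be a field and $\overline F$ its algebraic closure. A \emph{truncated
permutation matrix} $E$ is a square matrix of zeros and ones with at most one
nonzero entry in each row and column. Its \emph{complement} $\overline E$ has a
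one at the intersection of the $k$-th zero row and the $k$-th zero column of $E$,
for each $k$, and zeros elsewhere. So $E+\overline E$ is a permutation matrix.

\begin{definition}
An $LEU$-decomposition of a square matrix $x$ is a triple $(L,E,U)$ with $LxU=E$,
where $L$ is nonsingular lower triangular, $U$ is upper unitriangular, $E$ is a
truncated permutation matrix, and
$$
L(\Id-EE^T)=\Id-EE^T,\qquad (\Id-E^TE)U=\Id-E^TE.
$$
\end{definition}

In \cite{Ma} zero rows of $x$ must also give unit rows of $L$, and zero columns
unit columns of $U$. This is automatic, because the rows of $x$ numbered by the
nonzero rows of $E$ are independent, and likewise for columns.

\begin{definition}
A \emph{block algorithm} over $F$ is a finite tree. At the root the blocks
$A_{11},A_{12},A_{21},A_{22},\Id$ are available. Each inner node applies one of
the following steps to available blocks $x,y$:
\begin{itemize}
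\item form $xy$, or $\alpha x+\beta y$ with constants $\alpha,\beta\in F$;
\item a \emph{zero test}: branch on whether $x=0$;
\item a \emph{trial}: branch on whether $x$ is nonsingular, and if it is, form $x^{-1}$.
\end{itemize}
Each leaf names the output blocks. The following steps are allowed only where
stated:
\begin{itemize}
\item a \emph{transposition}: form $x^T$;
\item an \emph{$LEU$ call}: receive an $LEU$-decomposition $(L,E,U)$ of $x$,
together with $E^T$, $\overline E$ and $\overline E^T$.
\end{itemize}
\end{definition}

A trial on a singular block \emph{fails}. The algorithm \emph{inverts in order
$m$} if it returns $A^{-1}$ for every nonsingular $A$ with blocks in
$F^{m\times m}$, whichever decompositions the calls return. Its \emph{depth} is
the largest number of steps on a path. A \emph{straight-line program} is a single
sequence of steps, without zero tests, in which every trial has to succeed. The
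direct sum of inputs is formed block by block.

Examples. Formula (1) is a straight-line program with two trials, valid only when
$A_{11}$ is nonsingular. Formulas (7)--(14) of \cite{Ma} are a straight-line
program with four $LEU$ calls, valid for all $A$.

Our lower bounds come from blocks of order two. Let
$$
Z=\begin{pmatrix}X&P\\Q&Y\end{pmatrix},\qquad
z_{ik}=\begin{pmatrix}X_{ik}&P_{ik}\\Q_{ik}&Y_{ik}\end{pmatrix}\quad(i,k\in\{1,2\}),
$$
where $X,P,Q,Y$ are $2\times2$ matrices of variables. The block matrix $(z_{ik})$
is $Z$ with its rows and columns reordered. Let $\mathcal O$ be the ring of
rational functions of $Z$ over $\overline F$ that are regular at $Z=0$. ``Near
zero'' refers to the Zariski topology. For $\tau\neq0$ put
$$
D=\diag(\tau,\tau,1,1),\qquad \delta=\diag(\tau,1).
$$
In a Kronecker product $h\otimes y$ the cell $(r,s)$ is $h_{rs}y$. The diagonal
matrix units of order two are $e_{11}$ and $e_{22}$.

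\begin{definition}
A matrix $H$ over $\mathcal O$, made of $2\times2$ cells, is \emph{natural} if
$$
H(DZD^{-1})=(\Id\otimes\delta)\,H(Z)\,(\Id\otimes\delta)^{-1}
\quad\hbox{for all }\tau\ne0, \eqno(2)
$$
and there is a matrix $h$ of rational functions, regular at zero, such that
$$
H(\diag(X,Y))=h(X)\otimes e_{11}+h(Y)\otimes e_{22}. \eqno(3)
$$
\end{definition}

The matrices $z_{ik}$ are natural. Linear combinations, products and arrays of
cells of natural matrices are natural. So is $H^{-1}$, if $H$ is natural and
$H(0)=h(0)\otimes\Id_2$ is nonsingular.

\begin{sentence}
Let $G$ be a natural $2\times2$ matrix. If $G(Z)$ is nonsingular for all
nonsingular $Z$ near zero, then $G(0)$ is nonsingular. In particular, if $G$ has
polynomial entries and $\det G$ has no zero on $GL_4(\overline F)$, then $\det G$
is constant.
\end{sentence}

\begin{proof}
We work over $\overline F$. Since $\det Z$ is irreducible, the Nullstellensatz
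gives $\det G=u\cdot(\det Z)^e$, where $u$ is a unit of $\mathcal O$. In the
polynomial case $u$ is constant. Both claims therefore say that $e=0$. Suppose
that $e\geq1$. Choose a polynomial $\Delta$ with $\Delta(0)\ne0$ such that $G$,
$u$ and $1/u$ are regular where $\Delta\neq0$.

1. Consider triples $s=(R,S,B)$ of matrices of sizes $4\times3$, $3\times4$ and
$4\times4$. Let $\Omega$ be the open set on which
$$
\Delta(RS)\cdot\tr(\adj(RS)B)\neq0 .
$$
For $s\in\Omega$ the polynomial $\det(RS+tB)$ has a simple zero at $t=0$. Hence
the power series $\det G(RS+tB)$ has order exactly $e$.

Let $V=V_1\oplus V_2$ be the sum of two copies of $\overline F[t]/(t^e)$. Let
$M(s)\subset V$ be the image of multiplication by $G(RS+tB)$. The Smith form of
this matrix is $\diag(t^\alpha,t^\beta)$ with $\alpha+\beta=e$, so $\dim M(s)=e$.
Thus $M(s)$ is the image of a matrix of constant rank that is regular on
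$\Omega$. Its Pl\"ucker coordinates define a morphism
$\Omega\to\mathbb P(\bigwedge^eV)$.

The polynomial ring is factorial, so this morphism is given by a vector
$\varphi(s)\in\bigwedge^eV$ of polynomials without a common factor. This vector is
unique up to a constant and has no zero in $\Omega$.

2. For $h\in GL_3$ the substitution $(R,S,B)\mapsto(Rh^{-1},hS,B)$ preserves
$M(s)$. By uniqueness it multiplies $\varphi$ by a character of $GL_3$. So for
some integer $k$
$$
\varphi(Rh^{-1},hS,B)=(\det h)^k\varphi(R,S,B). \eqno(4)
$$
Put $s^\tau=(DR,SD^{-1},DBD^{-1})$. By (2), $M(s^\tau)=\delta M(s)$ on a dense
set. Uniqueness again gives a constant $\kappa(\tau)$ with
$$
\varphi(s^\tau)=\kappa(\tau)\,\bigl({\textstyle\bigwedge^e}\delta\bigr)\varphi(s). \eqno(5)
$$

3. We show that $k=0$. Take the triples
$$
R=\diag(p,\Id_2),\qquad S=\diag(q,Y),\qquad B=\diag(C,0), \eqno(6)
$$
where $p$ is a column of length two, $q$ is a row of length two, and $C$ is
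$2\times2$. Such a triple lies in $\Omega$ exactly when the nonzero polynomial
$$
\Theta=\Delta(\diag(pq,Y))\cdot\det Y\cdot\tr(\adj(pq)C)
$$
does not vanish at it. By (3), $G(RS+tB)$ is then diagonal, and its second entry
does not depend on $t$. That entry is nonzero and the first has order $e$, so
$M(s)=V_2$.

Hence on the family (6) we have $\varphi=f\cdot v_2$, where $v_2$ spans
$\bigwedge^eV_2$ and $f$ is a polynomial in $p,q,Y,C$. It has no zero where
$\Theta\ne0$, so every irreducible factor of $f$ divides $\Theta$.

Give the entries of $q$ weight $1$, those of $p$ weight $-1$, and the other
variables weight $0$. By (4) with $h=\diag(\lambda,1,1)$, the polynomial $f$ is
homogeneous of weight $k$. The polynomial $\Theta$ is homogeneous, and therefore
so are its factors. Every factor of $\Delta(\diag(pq,Y))$ has a nonzero constant
term, and so has weight $0$. The factor $\det Y$ has weight $0$. Finally,
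$$
\tr(\adj(pq)C)=p_2q_2C_{11}-p_2q_1C_{12}-p_1q_2C_{21}+p_1q_1C_{22}
$$
has weight $0$, and it is irreducible because it is linear in $C$ with coprime
coefficients. Therefore $k=0$.

4. Let $s\in\Omega$ have the form (6). Then $s^\tau=(Rh^{-1},hS,B)$ with
$h=\diag(\tau^{-1},1,1)$, so $\varphi(s^\tau)=\varphi(s)$. Since $\delta$ is the
identity on $V_2$, equation (5) gives $\kappa(\tau)=1$.

Now take $s\in\Omega$ of the mirror form
$$
R=\diag(\Id_2,p),\qquad S=\diag(X,q),\qquad B=\diag(0,C).
$$
Such points exist, and $M(s)=V_1$, by the same computation as in step 3. Here
$s^\tau=(Rh^{-1},hS,B)$ with $h=\diag(\tau^{-1},\tau^{-1},1)$, so again
$\varphi(s^\tau)=\varphi(s)$. But $\bigwedge^e\delta$ multiplies $\bigwedge^eV_1$
by $\tau^e$. So (5) gives $\tau^e=1$ for all $\tau\neq0$, which is impossible. \qed
\end{proof}

Example. Let $F$ be algebraically closed. Run a straight-line program without
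transpositions or calls on $(z_{ik})$. If all its trials succeed for all
nonsingular $Z$, then by Sentence 1 and induction every block is a polynomial in
$Z$. So no such program, of any length, inverts in order two.

\section{Inversion without $LEU$ calls}

In this section transpositions are allowed and $LEU$ calls are not.

\begin{theorem}
Let $F$ be algebraically closed and $m\geq5$. Every block algorithm with
transpositions and without $LEU$ calls that inverts in order $m$ makes at least
$\lfloor(m-5)/4\rfloor$ failed trials on some input.

Over any field with more than $2m$ elements there is such an algorithm of depth
$O(m)$ that makes at most $3m+3$ trials.
\end{theorem}

\begin{proof}
1. We first select a path in the tree. This construction is valid over any field.
To each block on the path we attach a pair $(G,G')$ of natural $2\times2$
matrices with entries in $F[Z]$. The blocks $A_{11},A_{12},A_{21},A_{22},\Id$
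receive
$$
(z_{11},\Id),\quad(z_{12},0),\quad(z_{21},0),\quad(z_{22},\Id),\quad(\Id,\Id). \eqno(7)
$$
Linear combinations are taken componentwise, and
$$
(G,G')(H,H')=(GH,H'G'),\qquad (G,G')^T=(G',G).
$$
At a zero test we answer ``zero'' if $G=G'=0$, and ``nonzero'' otherwise. At a
trial we answer ``nonsingular'' if $\det G\cdot\det G'$ is a nonzero constant,
and attach $(G^{-1},G'^{-1})$ to the inverse. Otherwise we answer ``singular''.
Call the result the \emph{generic path}. By induction, at $Z=\Id_4$ both
components of a pair equal the same scalar matrix $\sigma\Id_2$.

A \emph{witness} is a matrix $Z\in GL_4(\overline F)$ with one of the following
properties. For an answer ``singular'', $\det G\cdot\det G'$ vanishes at $Z$. For
an answer ``nonzero'', the pair does not vanish at $Z$. For the leaf, the first
components of the outputs do not form the inverse of $(z_{ik})$ at $Z$.

Witnesses of the first kind exist by Sentence 1. Those of the other two kinds
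fill nonempty open sets; for the leaf this is because $Z^{-1}$ is not a
polynomial.

2. Next we combine matrices $Z_0,\dots,Z_r\in GL_4(F)$ into one input. Suppose
that $F^m$, with the form $x^Ty$, contains $2(r+1)$ mutually orthogonal
hyperbolic planes. Then there is $T\in GL_m(F)$ such that
$$
T^TT=\Gamma=\bigoplus_{i=0}^r\begin{pmatrix}0&\Id_2\\ \Id_2&0\end{pmatrix}\oplus\Gamma_0 .
$$
Put
$$
\Phi(G,G')=T\Bigl(\bigoplus_{i=0}^r\diag\bigl(G(Z_i),\,G'(Z_i)^T\bigr)\oplus\sigma\Id\Bigr)T^{-1}. \eqno(8)
$$
The map $\Phi$ respects linear combinations, products and inverses. It respects
transposition because $(TNT^{-1})^T=T(\Gamma^{-1}N^T\Gamma)T^{-1}$.

Let $A$ have the blocks obtained by applying $\Phi$ to (7). It is similar to a
direct sum of the $Z_i$ and an identity matrix, so it is nonsingular. The run on
$A$ agrees with the answers ``zero'' and ``nonsingular''. It agrees with any
other answer whose witness is among the $Z_i$. If it reaches the leaf of the
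generic path and some $Z_i$ is a witness for the leaf, then its output is wrong.

3. Let $F$ be algebraically closed and $\alpha^2=-1$. The vectors $(1,\alpha,0)$
and $(1,0,\alpha)$ span a hyperbolic plane in $F^3$. Its orthogonal complement is
a nondegenerate line, which contains a vector of square $1$. This holds in
characteristic two as well. By induction $F^m$ contains $\lfloor(m-1)/2\rfloor$
orthogonal hyperbolic planes. So step 2 applies with $r=\lfloor(m-5)/4\rfloor$.

Let $Z_0$ be a common witness for the leaf and for all answers ``nonzero''. Let
$Z_1,\dots,Z_r$ include witnesses for the first $r$ answers ``singular'', or for
all of them if there are fewer. If there were fewer, the run on $A$ would reach
the leaf and give a wrong output. Hence there are at least $r$, and the run on
$A$ makes $r$ failed trials.

4. For the upper bound put $A_\lambda=A-\diag(0,\lambda\Id)$. The polynomials
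$\det(A_{22}-\lambda\Id)$ and $\det A_\lambda$ are nonzero and have degree at
most $m$ in $\lambda$. For $2m+1$ distinct values of $\lambda$ in turn, try to
invert $A_{22}-\lambda\Id$ and then its Schur complement in $A_\lambda$. The
first trial fails at most $m$ times, and so does the second.

When both succeed, (1) with the two indices exchanged gives $N=A_\lambda^{-1}$.
We have $\det A=\det A_\lambda\cdot\det(\Id+\lambda N_{22})$, so one more trial
succeeds and completes Woodbury's formula \cite{Wo}:
$$
A^{-1}=N-\lambda\begin{pmatrix}N_{12}\\N_{22}\end{pmatrix}
(\Id+\lambda N_{22})^{-1}\begin{pmatrix}N_{21}&N_{22}\end{pmatrix}. \eqno(9)
$$
The number of trials is at most $m+2m+3$. \qed
\end{proof}

If $\lambda$ is drawn at random from a set of $K$ elements, then (9) takes three
trials and fails with probability at most $2m/K$. So the lower bound is a cost of
determinism. Over a finite field, as the next theorem shows, even random choices
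do not give a bounded number of steps.

\begin{theorem}
Consider block algorithms with transpositions and without $LEU$ calls over a
fixed field $F$.
\begin{enumerate}
\item[(a)] One algorithm can invert in all orders if and only if $F$ is formally
real. If $F$ is not formally real, an algorithm that inverts in order $m$ has
depth at least $\log_2m-O(\log\log m)$.
\item[(b)] If $F$ is finite, then for every large $m$ there is a nonsingular $A$
with blocks of order $m$ such that every straight-line program that yields
$A^{-1}$ on this one input has $\Omega(\log m/\log\log m)$ steps.
\end{enumerate}
\end{theorem}

\begin{proof}
If $F$ is formally real, the leading block of $A^TA$ is nonsingular. Then (1)
gives $A^{-1}=(A^TA)^{-1}A^T$; this is Watt's algorithm \cite{W1}.

Otherwise $\alpha\alpha^T=-1$ for a row $\alpha$ of some length $\ell$. The
vectors $(1,\alpha,0)$ and $(1,0,\alpha)$ span a hyperbolic plane in
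$F^{2\ell+1}$. So $F^m$ contains $\lfloor m/(2\ell+1)\rfloor$ orthogonal
hyperbolic planes.

Consider the generic path of an algorithm of depth $s$. All entries on it have
degree at most $2^s$, since inverting a $2\times2$ matrix of constant determinant
does not raise the degree. Put $n=2^{s+1}$. We claim that each witness can be
found in an extension of $F$ of degree at most $\nu=(s+4)n$.

Let $F'$ be an extension of degree at most $s+4$ with more than $5n$ elements. A
nonzero polynomial of degree at most $5n$ has a nonzero value over $F'$. This
settles the answers ``nonzero'' and the leaf, where we need a point at which
$\det Z$ and one polynomial of degree at most $n$ are both nonzero.

For an answer ``singular'', one of $\det G$ and $\det G'$ is not a nonzero
constant. If it is zero, take $Z=\Id_4$. Otherwise, by Sentence 1, it has a
nonconstant factor $f\in F[Z]$ that is coprime to $\det Z$, with $\deg f\le n$.
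Choose a variable $z$ that occurs in $f$. Multiply the leading coefficient of $f$
in $z$ by the resultant of $f$ and $\det Z$ in $z$. The product is a nonzero
polynomial of degree at most $5n$ in the other variables. Give these variables
values in $F'$ at which it does not vanish, and adjoin a root $z$ of $f$. Then
$f=0$ and $\det Z\neq0$, which proves the claim.

If $Z_i$ is defined over $K$, replace $G(Z_i)$ and $G'(Z_i)$ in (8) by their
images under the regular representation of $K$ over $F$. This is an injective
homomorphism of $F$-algebras that preserves singularity and nonsingularity. The
witness now takes $2[K:F]$ hyperbolic planes. So any $r$ witnesses can be
combined into one input over $F$ whenever
$$
m\geq 2(2\ell+1)\,r\,\nu. \eqno(10)
$$
The generic path needs at most $s+1$ witnesses, including one for the leaf. A
correct algorithm must therefore violate (10) with $r=s+1$. This proves (a).

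Over a finite field there are $2^{O(s\log s)}$ straight-line programs with at
most $s$ steps. For each of them take a witness for its first answer
``singular'', or for its leaf if there is no such answer. By (10) all these
witnesses fit into one input once $m\geq2^{Cs\log s}$, where $C$ depends only on
$F$. On this input each program either meets a singular block or gives a wrong
output. This proves (b). \qed
\end{proof}

In (b) the program may depend on $A$. So the bound also holds when the steps are
chosen at random, or after reading all entries of $A$.

\section{The number of $LEU$ calls}

In this section $LEU$ calls are allowed and general transpositions are not, as in
\cite{Ma}. We first remove the branching.

\begin{sentence}
Suppose that a block algorithm computes the inverse of every nonsingular input,
or an $LEU$-decomposition of every input, in all orders and with at most $k$
calls in each run. Then a straight-line program with at most $k$ calls does the
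same.
\end{sentence}

\begin{proof}
Put ``singular'' above ``nonsingular'' and ``nonzero'' above ``zero''. Among all
runs in all orders, choose one whose sequence of outcomes is lexicographically
greatest. Let $A^*$ be its input and $\pi$ its path.

Perform the steps of $\pi$ on any admissible input $A$, with any answers to the
calls. At the same time run the algorithm on $A^*\oplus A$, answering each call
by the direct sum of the two answers. This is a valid answer, and it is
compatible with transposing and complementing $E$.

By induction this run follows $\pi$. An outcome ``singular'' or ``nonzero'' is
inherited from $A^*$, and the other outcomes are forced by maximality. In
particular, the trials that succeed on $\pi$ succeed for $A$. The output is
correct and is a direct sum, so its summand belonging to $A$ is correct. It
remains to delete the zero tests and failed trials from $\pi$. \qed
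\end{proof}

Let $\Lambda=F\langle x_{11},x_{12},x_{21},x_{22}\rangle$ be the free algebra.
For $g\in\Lambda$ write $g(A)$ for the value of $g$ at the blocks of $A$. We use
the following theorem of Amitsur \cite{Am} and Cohn \cite[Sect.~7.5]{Co}.

\smallskip
\emph{Let $F$ be infinite and let $M$ be a matrix over $\Lambda$. The least $r$
such that $M$ is a product of a matrix with $r$ columns and a matrix with $r$
rows over $\Lambda$ equals the maximum of $\rank M(A)/j$, taken over all $j\ge1$
and all $A$ with blocks of order $j$.}
\smallskip

In particular, every nonzero $g\in\Lambda$ has a nonsingular value. The next
statement hides a copy of $Z$ in a family of inputs on which a given polynomial
has constant rank near zero.

\begin{sentence}
Let $F$ be algebraically closed, and let $g\in\Lambda$ be nonzero with zero
constant term. There are $j\geq1$, a nonsingular $A^0$ with blocks of order $j$,
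and natural polynomial matrices $A_{ik}(Z)$ of order $2j+2$ such that:
\begin{enumerate}
\item[(i)] all leading principal minors of $g(A^0)$ are nonzero;
\item[(ii)] $A_{ik}(0)=\begin{pmatrix}A^0_{ik}&*\\0&0\end{pmatrix}\otimes\Id_2$;
\item[(iii)] $A(Z)$ is nonsingular if and only if $Z$ is;
\item[(iv)] $\rank g(A(Z))\leq2j$ for all $Z$.
\end{enumerate}
\end{sentence}

\begin{proof}
Among the right factors of $g$ with zero constant term choose $p$ of least degree
$n$. Every $h\in\Lambda$ with zero constant term can be written uniquely as
$\sum h_{ik}x_{ik}$.

1. Call $A^0$ \emph{good} if $A^0$ and $g(A^0)$ are nonsingular. Then $p(A^0)$ is
nonsingular too. Good inputs exist in some order $j_0$, and they are dense in
every order divisible by $j_0$. For a good $A^0$ and any four columns $\xi_{ik}$
put
$$
B_{ik}=\begin{pmatrix}A^0_{ik}&\xi_{ik}\\0&0\end{pmatrix},\qquad
v=\begin{pmatrix}-p(A^0)^{-1}\sum p_{ik}(A^0)\xi_{ik}\\1\end{pmatrix}.
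$$
Let $\mathcal N$ be the space of all $h$ with $\deg h\leq n$ and $h(B)v=0$. The
last coordinate of $h(B)v$ is the constant term of $h$. If this term is zero, the
other coordinates are
$$
\sum_{i,k}\bigl(h_{ik}(A^0)-h(A^0)p(A^0)^{-1}p_{ik}(A^0)\bigr)\xi_{ik}. \eqno(11)
$$
In particular $p\in\mathcal N$. Taking the direct sum of two good inputs and
stacking their columns $\xi_{ik}$ intersects the two spaces $\mathcal N$. So if
we choose $A^0$ and $\xi$ with $\dim\mathcal N$ least, then $\mathcal N$ is
contained in the space of every other choice.

2. We claim that $\mathcal N=Fp$. Let $h\in\mathcal N$, and let $M$ be the
$2\times4$ matrix over $\Lambda$ with rows $(p_{ik})$ and $(h_{ik})$. The vector
(11) vanishes for every good input and all columns. So at a good input of order
$j$ the rank of $M$ is at most $j$. By density this holds at every input whose
order is divisible by $j_0$. Taking $j_0$ copies of an input extends it to all
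orders.

By the theorem of Amitsur and Cohn, $p_{ik}=u_1w_{ik}$ and $h_{ik}=u_2w_{ik}$ for
some elements of $\Lambda$. Put $w=\sum w_{ik}x_{ik}$, so that $p=u_1w$ and
$h=u_2w$. The choice of $p$ forces $\deg w=n$. Hence $u_1$ and $u_2$ are
constants, and $h\in Fp$.

A simultaneous change of basis in the blocks $A^0_{ik}$ and the columns
$\xi_{ik}$ does not change $\mathcal N$. So we may assume that $g(A^0)$ is
triangular, which gives (i).

3. Let $j$ be the order of the blocks of $A^0$, and put
$W=\{h(B)v:\deg h<n\}\subset F^{j+1}$. The block matrix $B=(B_{ik})$ has two zero
rows and contains $A^0$, so its kernel has dimension two.

This kernel meets $W\times W$ only in zero. Indeed, suppose that it contains
$(h_1(B)v,h_2(B)v)$, where $h_1,h_2$ have degree less than $n$ and are not both
zero. Then $x_{11}h_1+x_{12}h_2$ and $x_{21}h_1+x_{22}h_2$ lie in $\mathcal N$.
They are nonzero and their words begin with different letters, so they are
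independent. This contradicts step 2.

Hence there is a $2\times2(j+1)$ matrix $K=(\eta_{lk})$, made of four rows
$\eta_{lk}$ of length $j+1$, that vanishes on $W\times W$ and is injective on
$\ker B$. Let $\varepsilon$ be the last unit column of length $j+1$, and put
$$
A_{ik}(Z)=B_{ik}\otimes\Id_2+\sum_{l=1}^2(\varepsilon\eta_{lk})\otimes z_{il}. \eqno(12)
$$
These matrices are natural and satisfy (ii).

The nonzero rows of $B$ together with $K$ form a nonsingular matrix $C$. Up to
the order of rows, $A(Z)=\diag(\Id,(z_{ik}))\,(C\otimes\Id_2)$. This gives (iii).

Since $\eta_{lk}W=0$, induction on the length of a word gives
$$
h(A(Z))(v\otimes y)=h(B)v\otimes y\qquad(\deg h\le n,\ y\in F^2).
$$
So $p(A(Z))$ annihilates the plane $v\otimes F^2$. Then so does $g(A(Z))$,
because $p$ is a right factor of $g$. This gives (iv). \qed
\end{proof}

\begin{theorem}
Let $F$ be algebraically closed. Consider block algorithms with $LEU$ calls and
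without general transpositions that are correct in all orders.
\begin{enumerate}
\item[(a)] An algorithm for $LEU$-decomposition makes at least four calls in some
run.
\item[(b)] An algorithm for inversion makes at least two calls in some run.
\end{enumerate}
Both bounds are attained, over every field, by straight-line programs. The
program for inversion also makes one trial.
\end{theorem}

\begin{proof}
By Sentence 2 it is enough to prove the lower bounds for straight-line programs.

1. Suppose that three calls suffice in (a), and take $m=1$. The decomposition of
a scalar $x$ is $(x^{-1},1,1)$ if $x\ne0$, and $(1,0,1)$ if $x=0$. Follow the run
on $A=0$, using at each call the formula that applies in this run. Every block
becomes a rational function of the four entries of $A$, regular at zero.

At most three calls have an argument that vanishes at zero. The common zero set
of these arguments has an irreducible component of positive dimension through
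zero. Near zero on this component our functions describe the actual run. The
entries of the output $E$ are regular there and take only the values $0$ and $1$,
so they are constant. Thus $E=0$ for some $A\neq0$, a contradiction. The bound is
attained in \cite[Theorem 1]{Ma}.

2. Suppose that one call suffices in (b). We may assume that there is exactly
one. We show by induction that every block before the call is the value of an
element of $\Lambda$.

Let a trial be applied to $f(A)$, where $f\in\Lambda$. It succeeds for all
nonsingular $A$, so in each order $\det f(A)$ is a constant times a power of
$\det A$. Sentence 1, applied in order two, shows that the constant term of $f$
is nonzero. So $\det f(A)$ is constant in each order. If $f$ had positive degree,
we could choose $A$ at which its top homogeneous part is nonsingular, and
$\det f(tA)$ would depend on $t$. Hence $f$ is a nonzero constant, and so is its
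inverse. The call is therefore applied to $g(A)$ for some $g\in\Lambda$.

3. If $g\neq0$ has zero constant term, take $A^0$ and $A(Z)$ from Sentence 3.
Otherwise put $j=0$ and $A(Z)=(z_{ik})$. Call a natural matrix $H$ of order
$2j+2$ \emph{adapted} if
$$
H(0)=\begin{pmatrix}h_0&*\\0&*\end{pmatrix}\otimes\Id_2
$$
with $h_0$ of order $j$. We call $h_0$ its \emph{leading part}; it is empty if
$j=0$. Adapted matrices form an algebra on which $H\mapsto h_0$ is a
homomorphism. The blocks of $A(Z)$ are adapted, with leading parts $A^0_{ik}$.

We need one observation. Let $N$ be a natural square matrix such that the leading
principal minors of $N(0)$ are nonzero. Then $L_0NU_0=\Id$ for a unique lower
triangular $L_0$ and upper unitriangular $U_0$ over $\mathcal O$. These two
matrices are natural. Indeed, conjugation by $\Id\otimes\delta$ preserves their
shapes, so uniqueness gives (2). On $Z=\diag(X,Y)$ we may factor the two summands
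in (3) separately, so uniqueness gives (3).

Now we answer the call on $g(A(Z))$, for $Z$ near zero, by adapted matrices. If
$g=0$, take $(\Id,0,\Id)$. If $g$ has a nonzero constant term, the observation
gives an answer with $E=\Id$. In the remaining case write
$$
g(A(Z))=\begin{pmatrix}N&N'\\N''&*\end{pmatrix},
$$
where $N$ has order $2j$. By (i) the observation applies to $N$, since
$N(0)=g(A^0)\otimes\Id_2$. By (iv) the Schur complement of $N$ is zero. So
$$
L=\begin{pmatrix}L_0&0\\-N''N^{-1}&\Id_2\end{pmatrix},\quad
E=\begin{pmatrix}\Id_{2j}&0\\0&0\end{pmatrix},\quad
U=\begin{pmatrix}U_0&-N^{-1}N'\\0&\Id_2\end{pmatrix}
$$
is an $LEU$-decomposition. These matrices are natural, and they are adapted
because $N''(0)=0$. Their leading parts form an $LEU$-decomposition of $g(A^0)$.
In all cases $E^T=E$ and $\overline E=\overline E^T=\Id-E$ are adapted too.

4. We show by induction that all later blocks are adapted, and that their leading
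parts are the blocks of a run on $A^0$. Only a trial needs an argument.

Let it be applied to $H$. If $j\geq1$, the leading part of $H$ is nonsingular,
because the trial succeeds on $A^0$. So the leading submatrix of $H$ of order
$2j$ is invertible over $\mathcal O$, and its Schur complement $G$ is a natural
$2\times2$ matrix. If $j=0$, put $G=H$.

For every nonsingular $Z$ near zero, our matrices describe a run on the
nonsingular input $A(Z)$. So $H(Z)$ is nonsingular, and hence so is $G(Z)$. By
Sentence 1, $G(0)$ is nonsingular. Therefore $H(0)$ is nonsingular and $H^{-1}$
is adapted, with leading part $h_0^{-1}$.

It follows that the output $A(Z)^{-1}$ is regular at $Z=0$. But $A(0)$ is
singular. This contradiction proves (b).

5. It remains to invert with two calls. Let $(L,E,U)$ be a decomposition of
$A_{11}$, and put
$$
L'=(E+\overline E)^TL,\qquad J=E^TE,\qquad \overline J=\Id-J,\qquad C=A_{21}U .
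$$
Since $\overline E^TE=0$, we have $L'A_{11}U=J$. The matrix
$\diag(L',\Id)\,A\,\diag(U,\Id)$ is nonsingular, and its first block column
consists of $J$ and $C$. So $C$ is injective on the image of $\overline J$.

Let $(L_2,E_2,U_2)$ be a decomposition of $C\overline J$, and put
$R=\overline JU_2E_2^TL_2$. Then $CRC\overline J=C\overline J$, and injectivity
gives $RC\overline J=\overline J$. Hence
$$
A'=\begin{pmatrix}L'&R\\0&\Id\end{pmatrix}A\begin{pmatrix}U&0\\0&\Id\end{pmatrix}
=\begin{pmatrix}\Id+RCJ&\ L'A_{12}+RA_{22}\\C&A_{22}\end{pmatrix}.
$$
Since $JR=0$, the leading block of $A'$ has the inverse $\Id-RCJ$. Formula (1)
now inverts $A'$ with one trial, which always succeeds, and
$$
A^{-1}=\begin{pmatrix}U&0\\0&\Id\end{pmatrix}A'^{-1}\begin{pmatrix}L'&R\\0&\Id\end{pmatrix}.
$$
\qed
\end{proof}

\section{Conclusion}

Among deterministic block algorithms over an algebraically closed field, calls on
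singular blocks are essential. Without them, inversion takes $\Theta(m)$ trials.
With them, and without general transposition, an algorithm that serves all orders
needs exactly two calls for the inverse and exactly four for the
$LEU$-decomposition. Transposition can take the place of these calls in an
algorithm for the inverse precisely over the formally real fields.

These bounds concern whole-block operations. They do not apply to algorithms that
move entries, use non-scalar constant blocks, or conjugate. We leave open whether
the ordinary inversion in the two-call program can be dropped, and whether the
logarithmic bounds of Theorem 2 can be made polynomial over finite fields.

\end{document}
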